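\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[onehalfspacing]{setspace}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\setlist{noitemsep, topsep=1ex, parsep=1ex}
\allowdisplaybreaks

\newcommand{\gap}{\vspace{1ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfx}{\mathbf{x}}
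\newcommand{\bfy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\left\langle #1,\, #2 \right\rangle}
\newcommand{\set}[2]{\left\lbrace #1 \, : \, #2 \right\rbrace}

\title{Higher-order convexity of spectral functions\\ on Euclidean Jordan algebras and related systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper extends the transfer principle for convexity of spectral functions to derivatives of every order. We prove that a spectral function $f \circ \lambda$ has a nonnegative $k$th derivative along lines whenever the $k$th Taylor forms of the symmetric function $f$ are nonnegative and convex. Nonnegativity alone is not enough, and our condition is the weakest sufficient one given by a linearly invariant closed convex cone of forms. We also prove that, in every dimension, passing from $f$ to $f \circ \lambda$ multiplies a uniform bound on the $k$th derivative by at most $k-1$, and that this is optimal up to a factor $e$. The main tool is an explicit integral formula with a positive kernel, which carries the theorems of Stahl and Hein\"avaara from trace functions to all spectral functions. It requires only that symmetric polynomials induce polynomials, so it covers Euclidean Jordan algebras, hyperbolic polynomials, singular values, and Cartan decompositions.
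\end{abstract}

\section{Introduction}

Many objective functions, penalties, and barriers in conic optimization have the form $G = f \circ \lambda$, where $\lambda$ is the eigenvalue map of a Euclidean Jordan algebra and $f$ is a symmetric function on $\Rn$. Such a function $G$ is called a \emph{spectral function}. Since $\lambda$ is neither linear nor differentiable, one wants to read the properties of $G$ from $f$ without differentiating eigenvalues. Results that allow this are called \emph{transfer principles}.

\gap
The model result is that convexity of $f$ implies convexity of $G$. It is due to Davis \cite{davis} and Lewis \cite{lewis} for Hermitian matrices. It was extended to Cartan decompositions by Lewis \cite{lewis_cartan}, to hyperbolic polynomials by Bauschke, G\"uler, Lewis, and Sendov \cite{bgls}, and to Euclidean Jordan algebras by Baes \cite{baes}. Recently, Jeong \cite{jeong} treated quasiconvexity, pseudoconvexity, and strong (quasi)convexity, and asked for which more abstract eigenvalue maps transfer principles survive. For symmetric matrices, differentiability of higher order also transfers \cite{ball, silhavy}, and formulas for the higher derivatives are available \cite{sendov}.

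\gap
Those formulas, however, do not readily show the \emph{sign} or the \emph{size} of a derivative of order $k \geq 3$, which is the information used in the analysis of Newton-type and tensor methods \cite{bach, nesterov}. The sign problem is deep even for a trace function $\tr g(\bfx)$, that is, for $f(u) = \sum_i g(u_i)$. For $g = \exp$ it is the Bessis--Moussa--Villani conjecture, proved by Stahl \cite{stahl}. Hein\"avaara \cite{heinavaara} introduced tracial joint spectral measures and deduced that $g^{(k)} \geq 0$ implies $\frac{d^k}{ds^k} \tr g(A + sB) \geq 0$ for Hermitian $A$ and $B$, provided that $k$ is even or $B$ is positive semidefinite. Dinh, Le, and Vuong \cite{dlv} then represented the change in $\tr g(\alpha A + \beta B)$ under pinching of $B$ as an integral of $g''$ against a positive planar measure. To our knowledge, no counterpart of these theorems has been available for general symmetric $f$.

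\gap
This paper provides one. For any two elements $\bfx, \bfy$, we prove the identity
\[ f(\lambda(\alpha \bfx + \beta \bfy)) = f(\alpha \lambda(\bfx) + \beta d) + \beta^2 \int \ip{\nabla^2 f(\alpha a + \beta b)\, \xi}{\overline{\xi}} d\omega \]
(Theorem \ref{thm:formula}). Here $\omega$ is a positive measure on the upper half-plane, and the vector $d$ and the functions $a, b, \xi$ are explicit and independent of $f$, $\alpha$, and $\beta$. For trace functions of Hermitian matrices it gives the representation of \cite{dlv}, which is the closest earlier result. We take from Stahl (see also \cite{eremenko}) the idea of following the eigenvalues of $\bfx + t\bfy$ for complex $t$. The new ingredient is a differential equation for their imaginary parts, which handles all eigenvalues jointly.

\gap
The identity yields a transfer principle for convexity of every order (Theorem \ref{thm:main}). Its case $k = 2$ is the theorem of Davis and Lewis, and its separable case is the theorem of Hein\"avaara. The hypothesis is that the $k$th Taylor forms of $f$ are nonnegative \emph{and convex}. We prove that this is exactly what is needed among linearly invariant conditions (Theorem \ref{thm:cone}). We also show that a uniform bound on the $k$th derivative transfers with the factor $k - 1$, and that no factor below $(k-1)/e$ works in all dimensions (Theorems \ref{thm:bound} and \ref{thm:constant}). Finally, we answer the higher-order version of the question in \cite{jeong}: the transfer principle holds at all orders exactly for those eigenvalue maps that transfer polynomials (Theorem \ref{thm:converse}).

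\gap
Section 2 introduces the eigenvalue maps and the convexity notions that we use. Section 3 proves the integral formula, derives the transfer principles, and shows that they are sharp. Section 4 records two remaining questions.

\section{Preliminaries}

In what follows, $\V$ is a finite-dimensional real vector space, $\W$ is a Euclidean space, and $\Gamma$ is a finite group of orthogonal transformations of $\W$. Sets and functions that are invariant under $\Gamma$ are called \emph{symmetric}. For $u, v \in \W$, we write $u \prec v$ if $u \in \conv(\Gamma v)$, or equivalently, if
\[ \ip{c}{u} \leq \max_{\gamma \in \Gamma} \ip{c}{\gamma v} \quad \text{for all } c \in \W. \]
The main case is $\W = \Rn$ with the group of permutation matrices, where $\prec$ is the usual majorization.

We extend the inner product of $\W$ \emph{bilinearly} to $\W_\CC = \W + i\W$. For a self-adjoint operator $S$ on $\W$ and $\xi \in \W_\CC$, we then have
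\[ \ip{S\xi}{\overline{\xi}} = \ip{S \re \xi}{\re \xi} + \ip{S \im \xi}{\im \xi}, \]
and we put $\norm{\xi}^2 = \ip{\xi}{\overline{\xi}}$. The open upper half-plane is denoted by $\HH$, and the space of real symmetric $n \times n$ matrices by $\Sn$.

\subsection{Eigenvalue maps}

We need one standard fact from the invariant theory of finite groups; see \cite[Chapter 7, \S 4]{clo}.

\begin{proposition} \label{prop:orbit}
Let $\Lambda$ be a unital $\R$-algebra homomorphism from the algebra of real symmetric polynomials on $\W$ into $\CC$. Then the points $z \in \W_\CC$ with $q(z) = \Lambda(q)$ for all symmetric polynomials $q$ form exactly one $\Gamma$-orbit. In particular, symmetric polynomials separate orbits.
\end{proposition}

\begin{definition}
A map $\lambda : \V \to \W$ is a \emph{Chevalley map} if it is positively homogeneous and $q \circ \lambda$ is a polynomial on $\V$ for every symmetric polynomial $q$ on $\W$.
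\end{definition}

\begin{example}
The following are Chevalley maps.
\begin{itemize}
\item[(a)] The eigenvalue map of a Euclidean Jordan algebra of rank $n$ \cite{faraut-koranyi}, with the permutation group of $\Rn$. The power sums of $\lambda(\bfx)$ are the polynomials $\tr(\bfx^j)$.
\item[(b)] The eigenvalue map of a homogeneous polynomial $p$ that is hyperbolic with respect to $\bfe$ \cite{bgls}, again with the permutation group. The elementary symmetric functions of $\lambda(\bfx)$ are, up to sign, the coefficients of $s \mapsto p(s\bfe - \bfx)/p(\bfe)$.
\item[(c)] The singular value map of rectangular matrices, with the group of signed permutations. The generators $\sum_i u_i^{2j}$ induce the polynomials $\tr (X^* X)^j$.
\item[(d)] For a Cartan decomposition $\mathfrak{k} \oplus \mathfrak{p}$ of a real semisimple Lie algebra, the map sending an element of $\mathfrak{p}$ to its conjugate in a fixed closed Weyl chamber, with the Weyl group. This is Chevalley's restriction theorem \cite[Chapter II, \S 5]{helgason}.
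\end{itemize}
\end{example}

Let $\lambda$ be a Chevalley map. If $q$ is a symmetric \emph{form}, that is, a symmetric homogeneous polynomial, then $q \circ \lambda$ is a form of the same degree. Since symmetric forms separate orbits,
\begin{equation} \label{eq:homogeneous}
\Gamma \lambda(s\bfx) = s\, \Gamma \lambda(\bfx) \quad \text{for all } s \in \R.
\end{equation}
Moreover, the orbit $\Gamma \lambda(\bfx)$ depends continuously on $\bfx$. Indeed, $\lambda$ is locally bounded because $\norm{\lambda(\cdot)}^2$ is a polynomial, and if $\bfx_m \to \bfx$, then every cluster point of $\lambda(\bfx_m)$ lies in $\Gamma \lambda(\bfx)$ by Proposition \ref{prop:orbit}. In particular, $\lambda^{-1}(Q)$ is open when $Q$ is open and symmetric.

\subsection{Convexity of higher order}

Let $k \geq 2$ be an integer. For a function $f$ of class $C^k$, the \emph{$k$th Taylor form} of $f$ at $u$ is
\[ v \mapsto D^k f(u)[v] = \partial_v^k f(u) = \frac{d^k}{ds^k} f(u + sv) \Big|_{s = 0}. \]
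If we denote this form by $P_u$, then its Hessian is given by
\begin{equation} \label{eq:hessian_form}
\ip{\nabla^2 P_u(v) w}{w} = k(k-1)\, \partial_v^{k-2} \partial_w^2 f(u).
\end{equation}
For a form $P$ of degree $k$ on a Euclidean space, let $\norm{P} = \max_{\norm{v} = 1} |P(v)|$. By a theorem of Banach \cite{banach}, the associated symmetric multilinear form has the same norm. Hence
\begin{equation} \label{eq:banach}
\left| \ip{\nabla^2 P(v) w}{w} \right| \leq k(k-1) \norm{P} \norm{v}^{k-2} \norm{w}^2.
\end{equation}

A function $g$ on an open interval is \emph{$k$-convex} if it is continuous and
\[ \sum_{j=0}^k (-1)^{k-j} \binom{k}{j} g(s + j\delta) \geq 0 \]
whenever $\delta > 0$ and the sum is defined. Up to a shift in the index, this is Popoviciu's notion \cite{popoviciu}. For $g \in C^k$ it means that $g^{(k)} \geq 0$. It has two natural versions in several variables.

\begin{definition}
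Let $f$ be a function on an open convex set, and let $K$ be a cone of directions.
\begin{itemize}
\item[(a)] $f$ is \emph{$k$-convex along $K$} if $s \mapsto f(u + sv)$ is $k$-convex for every $u$ in the domain and every $v \in K$.
\item[(b)] $f$ is \emph{fully $k$-convex along $K$} if it is continuous and, in the sense of distributions,
\[ \partial_v^k f \geq 0 \quad \text{and} \quad \partial_v^{k-2} \partial_w^2 f \geq 0 \quad \text{for all } v \in K \text{ and all } w. \]
\end{itemize}
We omit the words ``along $K$'' when $K$ is the whole space.
\end{definition}

Suppose that $f \in C^k$ and that $K$ is closed and convex with nonempty interior. Then (a) says that every $k$th Taylor form of $f$ is nonnegative on $K$. By \eqref{eq:hessian_form}, (b) says that every $k$th Taylor form is nonnegative and convex on $K$.

When $k = 2$ and $K$ is the whole space, both notions are ordinary convexity. The two notions also agree for $f(u) = \sum_i g(u_i)$, if $K = \Rn_+$ or if $K = \Rn$ and $k$ is even: each says that $g$ is $k$-convex. Thus the distinction does not arise in the theorems of Davis and Hein\"avaara.

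\section{Transfer principles for higher-order convexity}

\subsection{An integral formula}

Fix a Chevalley map $\lambda$ and $\bfx, \bfy \in \V$. For a symmetric polynomial $q$, let $\widehat{q}$ be the polynomial with $\widehat{q}(t) = q(\lambda(\bfx + t\bfy))$ for real $t$. By Proposition \ref{prop:orbit}, for every $t \in \CC$ the set
\[ Z(t) = \set{z \in \W_\CC}{q(z) = \widehat{q}(t) \text{ for all symmetric polynomials } q} \]
is a single orbit. It equals $\Gamma \lambda(\bfx + t\bfy)$ when $t$ is real. For Hermitian matrices, $Z(t)$ consists of the orderings of the eigenvalues of $\bfx + t\bfy$.

The treatment of real points in the next lemma follows the classical proof of Rellich's theorem; see \cite{aklm} for related results on group representations.

\begin{lemma} \label{lem:branches}
For every $t_0 \in \CC$, there are an integer $N \geq 1$ and a holomorphic map $\varphi$ from a disc about $0$ into $\W_\CC$ such that $Z(t_0 + s^N) = \Gamma \varphi(s)$. One can take $N = 1$ for all $t_0$ outside a finite set $E \subseteq \CC \setminus \R$.
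\end{lemma}

\begin{proof}
Fix coordinates in $\W$. For $z \in Z(t)$, the coordinate $z_j$ is a root of the monic polynomial
\[ p_j(\zeta, t) = \prod_{\gamma \in \Gamma} \big( \zeta - (\gamma z)_j \big). \]
Its coefficients are symmetric polynomials in $z$, and hence polynomials in $t$. By Puiseux's theorem, there is $N$ such that all roots of all $p_j(\cdot, t_0 + s^N)$ are given by holomorphic functions of $s$ on a disc about $0$. Moreover, $N = 1$ works for all but finitely many $t_0$.

Combining these roots gives finitely many holomorphic maps $\varphi$ such that, for each $s$, at least one of them satisfies $\varphi(s) \in Z(t_0 + s^N)$. One of the maps does so for uncountably many $s$. By the identity theorem, it satisfies $q(\varphi(s)) = \widehat{q}(t_0 + s^N)$ for all $q$ and all $s$.

Now let $t_0$ be real and write $\varphi(s) = \sum_j \varphi_j s^j$. We have $\varphi(s) \in \W$ whenever $s^N$ is real. Taking $s \in \R$ and $s \in e^{i\pi/N} \R$ shows that both $\varphi_j$ and $e^{ij\pi/N} \varphi_j$ belong to $\W$. Hence $\varphi_j = 0$ unless $N$ divides $j$, and $\varphi$ is a holomorphic function of $s^N$.
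\end{proof}

A \emph{branch} is a holomorphic map $z$, defined on a connected open set, with $Z(t) = \Gamma z(t)$. By the identity theorem, two branches with the same domain differ by an element of $\Gamma$. Given a branch near $t \in \HH \setminus E$, define $a(t), b(t) \in \W$ and $\xi(t) \in \W_\CC$ by
\begin{equation} \label{eq:abxi}
z(t) = a(t) + t\, b(t), \qquad \xi(t) = z'(t) - b(t).
\end{equation}
Thus $b(t) = \im z(t) / \im t$. The triple $(a, b, \xi)$ is determined up to the simultaneous action of $\Gamma$, and every scalar expression below is invariant under this action. We also choose a branch near $0$ with $z(0) = \lambda(\bfx)$ and put
\[ d = z'(0) \in \W. \]
For instance, if $\bfx \in \Sn$ is diagonal with strictly decreasing entries, then $d$ is the diagonal of $\bfy$. Finally, with $dA$ denoting area measure, let
\[ d\omega(t) = \frac{dA(t)}{\pi |t|^2}. \]

\begin{lemma} \label{lem:support}
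The following hold.
\begin{itemize}
\item[$(i)$] The orbit $\Gamma b(t)$ extends continuously to $\HH \cup \R \cup \{\infty\}$, with the value $\Gamma d$ at $0$ and the value $\Gamma \lambda(\bfy)$ at $\infty$. Near each real point, $b$ has a real-analytic extension across $\R$.
\item[$(ii)$] $\int_\HH \norm{\xi}^2 d\omega < \infty$.
\item[$(iii)$] $d \prec \lambda(\bfy)$ and $b(t) \prec \lambda(\bfy)$ for all $t \in \HH$.
\end{itemize}
\end{lemma}

\begin{proof}
We examine three kinds of points. Near a real point, a branch is real on the real axis. Writing $t = \rho + i\eta$, we get
\[ b(t) = \int_0^1 \re z'(\rho + i\theta\eta) \, d\theta. \]
This function is real-analytic across $\R$ and equals $z'$ on $\R$. Hence $\xi$ is bounded near each real point, and $\xi(t) = O(|t|)$ near $0$.

Near $t_0 \in E \cap \HH$, Lemma \ref{lem:branches} shows that $\Gamma b$ is continuous and that
\begin{equation} \label{eq:branch_point}
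\xi(t) = O\big( |t - t_0|^{1/N - 1} \big).
\end{equation}

To treat $\infty$, let $Z^*$ be defined like $Z$, with $\bfx$ and $\bfy$ interchanged. Homogeneity gives $Z(t) = t Z^*(1/t)$. By Lemma \ref{lem:branches}, for large $|t|$ there is therefore a branch of the form
\begin{equation} \label{eq:infinity}
z(t) = t \lambda(\bfy) + \psi(1/t),
\end{equation}
where $\psi$ is holomorphic near $0$ and real on $\R$. Since $\im \psi(1/t) = O(\im t / |t|^2)$, we obtain $b(t) = \lambda(\bfy) + O(|t|^{-2})$ and $\xi(t) = O(|t|^{-2})$. These estimates prove $(i)$ and $(ii)$.

For $(iii)$, fix $c \in \W$ and consider
\[ \Psi(t) = \max_{z \in Z(t)} \im \ip{c}{z} - (\im t) \max_{\gamma \in \Gamma} \ip{c}{\gamma \lambda(\bfy)}. \]
On $\HH \setminus E$, this is locally a maximum of finitely many harmonic functions. It is continuous and $E$ is finite, so it is subharmonic on $\HH$. It tends to $0$ at every real point, and also at $\infty$ by \eqref{eq:infinity}. The maximum principle gives $\Psi \leq 0$. Dividing by $\im t$ and varying $c$, we get $b(t) \prec \lambda(\bfy)$. Letting $t \to 0$ gives $d \prec \lambda(\bfy)$.
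\end{proof}

\begin{theorem}[integral formula] \label{thm:formula}
Let $\lambda$ be a Chevalley map, $\bfx, \bfy \in \V$, and $\alpha, \beta \in \R$. Then
\begin{equation} \label{eq:support}
\alpha \lambda(\bfx) + \beta d \prec \lambda(\alpha \bfx + \beta \bfy) \quad \text{and} \quad \alpha a(t) + \beta b(t) \prec \lambda(\alpha \bfx + \beta \bfy)
\end{equation}
for all $t \in \HH \setminus E$. If $Q \subseteq \W$ is an open convex symmetric set containing $\lambda(\alpha \bfx + \beta \bfy)$ and $f \in C^2(Q)$ is symmetric, then
\begin{equation} \label{eq:formula}
f(\lambda(\alpha \bfx + \beta \bfy)) = f(\alpha \lambda(\bfx) + \beta d) + \beta^2 \int_\HH \ip{\nabla^2 f(\alpha a + \beta b)\, \xi}{\overline{\xi}} d\omega.
\end{equation}
\end{theorem}

\begin{proof}
We begin with $(\alpha, \beta) = (0, 1)$. In this case \eqref{eq:support} is Lemma \ref{lem:support}$(iii)$, so $b$ takes values in a compact subset of $Q$. Put
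\[ U = f(b) \quad \text{and} \quad J = \ip{\nabla^2 f(b) \xi}{\overline{\xi}}. \]
Both are single-valued because $f$ is symmetric. By Lemma \ref{lem:support}, $J$ is $\omega$-integrable, and $U$ is continuous on $\HH \cup \R \cup \{\infty\}$ and of class $C^2$ on $(\HH \cup \R) \setminus E$.

Write $t = \rho + i\eta$. Since $\eta b = \im z$, the Cauchy--Riemann equations give
\[ \eta\, \partial_\rho b = \im z' = \im \xi \quad \text{and} \quad \eta\, \partial_\eta b = \re z' - b = \re \xi. \]
Since $\eta b$ is harmonic, we also have $\eta \Delta b + 2 \partial_\eta b = 0$. The chain rule now yields
\begin{equation} \label{eq:pde}
\operatorname{div}(\eta^2 \nabla U) = \eta \ip{\nabla f(b)}{\eta \Delta b + 2 \partial_\eta b} + J = J \quad \text{on } \HH \setminus E.
\end{equation}
Consider the weighted mean
\[ m(r) = \frac{2}{\pi} \int_0^\pi U(re^{i\theta}) \sin^2 \theta \, d\theta. \]
It is continuous on $(0, \infty)$, with the limit $f(d)$ at $0$ and the limit $f(\lambda(\bfy))$ at $\infty$.

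Suppose that $r$ is not the modulus of a point of $E$. Apply the divergence theorem to \eqref{eq:pde} on the half-disc $\HH_r = \set{t \in \HH}{|t| < r}$, with discs of radius $\varepsilon$ about the points of $E$ removed. The flux through the diameter is zero, because $\eta = 0$ there. The flux through a small circle is $O(\varepsilon^{1/N})$ by \eqref{eq:branch_point}. Letting $\varepsilon \to 0$, we obtain
\[ \int_{\HH_r} J \, dA = r^3 \int_0^\pi \partial_r U(re^{i\theta}) \sin^2 \theta \, d\theta = \frac{\pi}{2} r^3 m'(r). \]
Only finitely many $r$ are excluded. Since $\int_{|t|}^\infty 2r^{-3} dr = |t|^{-2}$ and $J$ is $\omega$-integrable, Fubini's theorem gives
\[ f(\lambda(\bfy)) - f(d) = \int_0^\infty \frac{2}{\pi r^3} \int_{\HH_r} J \, dA \, dr = \int_\HH J \, d\omega. \]
This proves the case $(\alpha, \beta) = (0, 1)$.

\gap
Next let $\beta = 1$ and let $\alpha$ be arbitrary. We apply the first case to the pair $(\bfx, \alpha \bfx + \bfy)$, whose data we mark with tildes. The substitution $t = \tau/(1 + \alpha\tau)$ maps $\HH$ bijectively onto itself, and
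\[ \bfx + \tau(\alpha \bfx + \bfy) = (1 + \alpha\tau)(\bfx + t\bfy). \]
By homogeneity, a branch for the new pair is
\[ \widetilde{z}(\tau) = (1 + \alpha\tau) z(t) = a(t) + \tau \big( \alpha a(t) + b(t) \big). \]
Its derivative is $\alpha z(t) + z'(t)/(1 + \alpha\tau)$. Using $1 - \alpha t = 1/(1 + \alpha\tau)$, we find
\[ \widetilde{d} = \alpha \lambda(\bfx) + d, \qquad \widetilde{b}(\tau) = \alpha a(t) + b(t), \qquad \widetilde{\xi}(\tau) = \frac{\xi(t)}{1 + \alpha\tau}. \]
Moreover, $dA(t) = |1 + \alpha\tau|^{-4} dA(\tau)$, so that $d\omega(t) = |1 + \alpha\tau|^{-2} d\omega(\tau)$. Substitution gives \eqref{eq:support} and \eqref{eq:formula} for $\beta = 1$.

For general $\beta \neq 0$, use \eqref{eq:homogeneous} and apply this result to $(\alpha/\beta, 1)$ and the function $u \mapsto f(\beta u)$. For $\beta = 0$, the identity \eqref{eq:formula} follows from \eqref{eq:homogeneous}, and \eqref{eq:support} follows by letting $\beta \to 0$.
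\end{proof}

Taking $f = \norm{\cdot}^2$ gives the total mass of the kernel:
\begin{equation} \label{eq:mass}
\int_\HH \norm{\xi}^2 d\omega = \frac{1}{2} \big( \norm{\lambda(\bfy)}^2 - \norm{d}^2 \big).
\end{equation}

\begin{example}
Let $\V$ be a Euclidean Jordan algebra and let $f(u) = \sum_i g(u_i)$. The last term of \eqref{eq:formula} is $\beta^2 \sum_i \int g''(\alpha a_i + \beta b_i) |\xi_i|^2 d\omega$. It is an integral against a positive planar measure, as in \cite{dlv}. With $g = \exp$, we get
\[ \tr e^{\bfy - s\bfx} = \sum_{i=1}^n e^{d_i} e^{-s\lambda_i(\bfx)} + \int_\HH \sum_{i=1}^n e^{b_i} |\xi_i|^2 e^{-sa_i} \, d\omega. \]
By \eqref{eq:support}, this is the Laplace transform of a positive measure on $[\lambda_n(\bfx), \lambda_1(\bfx)]$. For Hermitian matrices, this is Stahl's theorem \cite{stahl}.
\end{example}

\subsection{Signs and sizes of derivatives}

Unless stated otherwise, in this subsection $\lambda$ is a Chevalley map, $Q \subseteq \W$ is an open convex symmetric set, $f : Q \to \R$ is symmetric, $C = \lambda^{-1}(Q)$, and $G = f \circ \lambda$. We let $K \subseteq \W$ be a closed convex symmetric cone with nonempty interior.

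The open set $C$ is convex. To see this, let $\bfx_0, \bfx_1 \in C$ and $\theta \in [0, 1]$, and apply \eqref{eq:support} to $\bfx = (1 - \theta)\bfx_0 + \theta \bfx_1$ and $\bfy = \bfx_1 - \bfx_0$. We obtain $\lambda(\bfx) - \theta d \prec \lambda(\bfx_0)$ and $\lambda(\bfx) + (1 - \theta) d \prec \lambda(\bfx_1)$. Both vectors lie in $Q$, and hence so does $\lambda(\bfx)$.

\begin{lemma} \label{lem:derivative}
Let $k \geq 2$ and $f \in C^k(Q)$, and write $P_u = D^k f(u)$. Then $G \in C^k(C)$. For $\bfx \in C$ and $\bfh \in \V$, with $a, b, \xi, d$ associated with the pair $(\bfx, \bfh)$,
\begin{equation} \label{eq:derivative}
D^k G(\bfx)[\bfh] = P_{\lambda(\bfx)}(d) + \int_\HH \ip{\nabla^2 P_a(b)\, \xi}{\overline{\xi}} d\omega.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $f$ is a polynomial, so that $G$ is one as well. By \eqref{eq:formula},
\[ G(\bfx + s\bfh) = f(\lambda(\bfx) + sd) + s^2 \int_\HH \ip{\nabla^2 f(a + sb) \xi}{\overline{\xi}} d\omega. \]
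Comparing the coefficients of $s^k$ and using \eqref{eq:hessian_form} gives \eqref{eq:derivative} for every order $k \geq 2$. Also, $DG(\bfx)[\bfh] = \ip{\nabla f(\lambda(\bfx))}{d}$. By \eqref{eq:support}, we have $a \prec \lambda(\bfx)$ and $\norm{b}, \norm{d} \leq \norm{\lambda(\bfh)}$. Together with \eqref{eq:banach} and \eqref{eq:mass}, this yields
\begin{equation} \label{eq:crude}
\big| D^j G(\bfx)[\bfh] \big| \leq j^2 \norm{\lambda(\bfh)}^j \max_{u \prec \lambda(\bfx)} \norm{D^j f(u)} \quad \text{for all } j \geq 1.
\end{equation}

For general $f$, choose polynomials $f_m$ that converge to $f$, together with their derivatives up to order $k$, uniformly on compact subsets of $Q$. Averaging over $\Gamma$ makes them symmetric. If $C_0 \subseteq C$ is compact, then $\conv(\Gamma \lambda(C_0))$ is a compact subset of $Q$. Thus \eqref{eq:crude}, applied to $f_m - f_l$, shows that the derivatives of $f_m \circ \lambda$ up to order $k$ converge uniformly on $C_0$. Hence $G \in C^k(C)$, and \eqref{eq:derivative} passes to the limit.
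\end{proof}

We can now state the transfer principle for higher-order convexity.

\begin{theorem} \label{thm:main}
Let $k \geq 2$. Then the following hold.
\begin{itemize}
\item[$(i)$] If $f$ is fully $k$-convex along $K$, then $G$ is $k$-convex along $\lambda^{-1}(K)$.
\item[$(ii)$] Let $f \in C^k(Q)$ and let $R \in C^2(\W)$ be symmetric. Suppose that $v \mapsto D^k f(u)[v] - R(v)$ is nonnegative and convex on $K$ for every $u \in Q$. Then
\[ D^k G(\bfx)[\bfh] \geq R(\lambda(\bfh)) \quad \text{for all } \bfx \in C \text{ and } \bfh \in \lambda^{-1}(K). \]
\end{itemize}
\end{theorem}

\begin{proof}
We prove $(ii)$ first. Theorem \ref{thm:formula}, applied to $R$ and the pair $(\bfx, \bfh)$ with $(\alpha, \beta) = (0, 1)$, gives
\[ R(\lambda(\bfh)) = R(d) + \int_\HH \ip{\nabla^2 R(b) \xi}{\overline{\xi}} d\omega. \]
Subtracting this from \eqref{eq:derivative}, we obtain
\[ D^k G(\bfx)[\bfh] - R(\lambda(\bfh)) = (P_{\lambda(\bfx)} - R)(d) + \int_\HH \ip{\nabla^2 (P_a - R)(b)\, \xi}{\overline{\xi}} d\omega. \]
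By \eqref{eq:support}, we have $a \in Q$ and $b, d \in K$. The Hessian of $P_a - R$ is positive semidefinite on the interior of $K$, and hence on $K$. So both terms on the right are nonnegative.

\gap
For $(i)$, let $f_\varepsilon$ be the convolution of $f$ with a nonnegative radial mollifier supported in the ball of radius $\varepsilon$. It is defined on the open convex symmetric set $Q_\varepsilon$ of points whose closed $\varepsilon$-ball lies in $Q$. It is smooth, symmetric, and fully $k$-convex along $K$. By $(ii)$ with $R = 0$, the function $f_\varepsilon \circ \lambda$ is $k$-convex along $\lambda^{-1}(K)$ on $\lambda^{-1}(Q_\varepsilon)$. As $\varepsilon \to 0$, these convex sets increase to $C$, and $f_\varepsilon \circ \lambda$ converges pointwise to the continuous function $G$. The finite difference inequalities pass to the limit.
\end{proof}

\begin{remark}
For $k = 2$ and $K = \W$, part $(i)$ is the convexity theorem of \cite{davis, lewis, lewis_cartan, bgls, baes} on open sets. In a Euclidean Jordan algebra, part $(ii)$ with $R = \mu \norm{\cdot}^2$ is then the transfer of $\mu$-strong convexity \cite{baes, jeong} for $C^2$ functions, and $R = \mu \norm{\cdot}^k$ gives its analogue of order $k$. For separable $f$ on Hermitian matrices, part $(i)$ gives \cite[Corollary 1.2]{heinavaara} for all $k \geq 2$.

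The conclusion of $(i)$ cannot be strengthened to full $k$-convexity of $G$. For example, $\sum_i u_i^4$ is fully $3$-convex along $\Rn_+$ on the open orthant. The same property for $\tr X^4$ would make $X \mapsto X^3$ matrix convex on positive definite matrices, which is false for $n \geq 2$.
\end{remark}

Part $(ii)$ also applies to functions with no convexity at all.

\begin{theorem} \label{thm:bound}
Let $k \geq 2$ and $f \in C^k(Q)$. If $\norm{D^k f(u)} \leq L$ for all $u \in Q$, then
\[ \big| D^k G(\bfx)[\bfh] \big| \leq (k - 1) L \norm{\lambda(\bfh)}^k \quad \text{for all } \bfx \in C \text{ and } \bfh \in \V. \]
\end{theorem}

\begin{proof}
The Hessian of $\norm{\cdot}^k$ at $v$ is at least $k \norm{v}^{k-2}$ times the identity. By \eqref{eq:banach}, the two functions $\pm P_u + (k-1) L \norm{\cdot}^k$ are therefore convex. They are also nonnegative. Apply Theorem \ref{thm:main}$(ii)$ to $\pm f$, with $K = \W$ and $R = -(k-1) L \norm{\cdot}^k$.
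\end{proof}

In a Euclidean Jordan algebra with the trace inner product, $\norm{\lambda(\bfh)} = \norm{\bfh}$, and $f$ is the restriction of $G$ to the span of a Jordan frame. Hence
\[ \sup_Q \norm{D^k f} \leq \sup_C \norm{D^k G} \leq (k-1) \sup_Q \norm{D^k f}. \]
In particular, the Lipschitz constant of the Hessian of a $C^3$ function at most doubles, whatever the rank of the algebra.

\begin{example}
Relative bounds transfer as well. Let $\nu$ be any symmetric norm on $\W$. Suppose that $f \in C^3(Q)$ is convex and quasi-self-concordant, in the sense that $|\partial_v \partial_w^2 f| \leq M \nu(v)\, \partial_w^2 f$ for all $v, w$. Since $\nu(b), \nu(d) \leq \nu(\lambda(\bfh))$, formula \eqref{eq:derivative} for $k = 3$ and $k = 2$ gives
\begin{align*}
\big| D^3 G(\bfx)[\bfh] \big| &\leq M \nu(\lambda(\bfh)) \bigg( D^2 f(\lambda(\bfx))[d] + 6 \int_\HH \ip{\nabla^2 f(a) \xi}{\overline{\xi}} d\omega \bigg) \\
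&\leq 3M \nu(\lambda(\bfh))\, D^2 G(\bfx)[\bfh].
\end{align*}
For the Euclidean norm, this is the condition under which Bach \cite{bach} analyzes Newton's method.
\end{example}

We next show that the assumption on $\lambda$ is necessary.

\begin{theorem} \label{thm:converse}
For a positively homogeneous map $\lambda : \V \to \W$, the following are equivalent.
\begin{itemize}
\item[$(a)$] $\lambda$ is a Chevalley map.
\item[$(b)$] For every even $k \geq 2$ and every symmetric fully $k$-convex function $f$ on $\W$, the function $f \circ \lambda$ is $k$-convex on $\V$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} shows that $(a)$ implies $(b)$. Assume $(b)$, let $q$ be a symmetric polynomial, and take an even $k > \deg q$. Both $q$ and $-q$ are fully $k$-convex. The restriction of $q \circ \lambda$ to any line is thus continuous with vanishing $k$th differences, so it is a polynomial of degree less than $k$. Lagrange interpolation in one coordinate at a time shows that $q \circ \lambda$ is a polynomial on $\V$.
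\end{proof}

\begin{remark}
In a semi-FTvN system \cite[Section 4]{jeong}, one has $\norm{\lambda(\bfx)} = \norm{\bfx}$ and $\ip{\bfx}{\bfy} \leq \ip{\lambda(\bfx)}{\lambda(\bfy)}$. Taking $\bfy = s\bfx$ with $s \geq 0$ forces equality in the Cauchy--Schwarz inequality, so $\lambda$ is positively homogeneous. Theorem \ref{thm:converse} therefore applies to every finite-dimensional semi-FTvN system and every choice of $\Gamma$.
\end{remark}

\subsection{Sharpness}

From now on, $\V = \Sn$, $\W = \Rn$, and $\Gamma$ is the permutation group. Both sharpness results use a logarithmic cutoff to change the $k$th Taylor form near a single orbit.

\begin{lemma} \label{lem:cutoff}
Let $\bfx \in \Sn$ and $u^\circ = \lambda(\bfx)$. Let $S$ be a form of degree $k$ that is invariant under the stabilizer $\Gamma^\circ$ of $u^\circ$. For every sufficiently small $\varepsilon > 0$, there is a symmetric $\phi \in C^\infty(\Rn)$ such that
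\begin{itemize}
\item[$(i)$] $\phi$ is supported in the open $\varepsilon$-balls about the points of $\Gamma u^\circ$;
\item[$(ii)$] if $\norm{u - u^\circ} < \varepsilon$, then $\norm{D^k \phi(u) - \theta S} \leq \varepsilon$ for some $\theta \in [0, 1]$;
\item[$(iii)$] $D^k \phi = S$ near $u^\circ$, and $D^k (\phi \circ \lambda)(\bfx)[\bfh] = S(d)$ for every $\bfh$, where $d$ is associated with $(\bfx, \bfh)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\varepsilon$ so small that the balls in $(i)$ are disjoint. Fix a smooth $\chi : \R \to [0, 1]$ that equals $1$ on $(-\infty, -2]$ and $0$ on $[-1, \infty)$. For $\ell \geq 1$, let $\chi_\ell(v) = \chi(\ell^{-1} \log \norm{v})$, with $\chi_\ell(0) = 1$. Its derivatives of order $j \geq 1$ are $O(\ell^{-1} \norm{v}^{-j})$. By the Leibniz rule,
\[ D^k (\chi_\ell S)(v) = k!\, \chi_\ell(v) S + O(\ell^{-1}) \]
uniformly in $v$. Define
\[ \phi(u) = \frac{1}{k!\, |\Gamma^\circ|} \sum_{\gamma \in \Gamma} (\chi_\ell S)(\gamma u - u^\circ). \]
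For large $\ell$, property $(i)$ holds, and $\phi(u) = (\chi_\ell S)(u - u^\circ)/k!$ on the ball about $u^\circ$. This gives $(ii)$ and the first part of $(iii)$. Finally, the branch $z(s) = u^\circ + sd + O(s^2)$ gives
\[ \phi(\lambda(\bfx + s\bfh)) = \frac{S(z(s) - u^\circ)}{k!} = \frac{s^k}{k!} S(d) + O(s^{k+1}) \]
for small real $s$.
\end{proof}

For $K = \Rn$, the cones in the next theorem are the \emph{blenders} of Reznick \cite{reznick}. For even $k$, examples include the sums of $k$th powers of linear forms, the sums of squares, the convex forms, and the nonnegative forms.

\begin{theorem} \label{thm:cone}
Let $n \geq 2$, $k \geq 2$, and $K = \Rn$ or $K = \Rn_+$. Let $\PP$ be a closed convex cone of forms of degree $k$ on $\Rn$ such that $P \circ T \in \PP$ whenever $P \in \PP$ and $T$ is a linear map with $T(K) \subseteq K$. Then the following are equivalent.
\begin{itemize}
\item[$(a)$] For every symmetric $f \in C^\infty(\Rn)$ whose $k$th Taylor forms all lie in $\PP$, the function $f \circ \lambda$ on $\Sn$ is $k$-convex along $\lambda^{-1}(K)$.
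\item[$(b)$] Every form in $\PP$ is nonnegative and convex on $K$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} shows that $(b)$ implies $(a)$. Assume $(a)$ and let $P \in \PP$. Write $\one = (1, \ldots, 1)$ and $\sigma(u) = \frac{1}{n} \sum_i u_i$.

For $v \in K$, the symmetric form $f(u) = P(\sigma(u) v) = P(v) \sigma(u)^k$ lies in $\PP$, and so does its Taylor form $k! f$. Since $f(\lambda(sI)) = P(v) s^k$ must be $k$-convex, we have $P(v) \geq 0$.

Suppose that $P$ is not convex on $K$. Then $\ip{\nabla^2 P(v) w}{w} < 0$ for some interior point $v$ of $K$ and some $w$. After scaling $w$ down, all the maps
\[ T_{ij} u = \sigma(u) v + (u_i - u_j) w \]
send $K$ into $K$. Thus $S = \sum_{i \neq j} P \circ T_{ij}$ is a symmetric member of $\PP$. With $p = (1, -1, 0, \ldots, 0)$, we have
\[ S(\one + \delta p) = S(\one) + \frac{\delta^2}{2} \ip{\nabla^2 P(v) w}{w} \sum_{i \neq j} (p_i - p_j)^2 + O(\delta^3), \]
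because the linear terms for $(i, j)$ and $(j, i)$ cancel. Fix $\delta \in (0, 1)$ with $S(\one + \delta p) < S(\one)$.

Since $P \neq 0$, there is $v' \in K$ with $P(v') > 0$. The maps $u \mapsto \ip{c}{u} v'$ show that $\PP$ contains $\ip{c}{\cdot}^k$ for all $c \in \Rn_+$. These powers span the forms of degree $k$, so $\PP$ has an interior point $R$. By averaging over $\Gamma$ and scaling, we may assume that $R$ is symmetric and that
\begin{equation} \label{eq:negative}
(S + R)(\one + \delta p) - S(\one) < 0.
\end{equation}

Let $\bfx = \Diag(n, n-1, \ldots, 1)$. Apply Lemma \ref{lem:cutoff} to $\bfx$ and $S$, with $\varepsilon$ so small that the closed $\varepsilon$-ball about $R$ lies in $\PP$. Put $f = (S + R)/k! - \phi$. At each point, the $k$th Taylor form of $f$ is $(1 - \theta) S + R'$ with $\theta \in [0, 1]$ and $\norm{R' - R} \leq \varepsilon$. Hence it lies in $\PP$.

Let $\bfh$ be the identity matrix with $\delta$ added in the positions $(1, 2)$ and $(2, 1)$. Its eigenvalues are the entries of $\one + \delta p \in K$, and $d = \one$. Since $(S + R) \circ \lambda$ is a form of degree $k$, Lemma \ref{lem:cutoff}$(iii)$ gives
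\[ D^k (f \circ \lambda)(\bfx)[\bfh] = (S + R)(\one + \delta p) - S(\one). \]
This is negative by \eqref{eq:negative}, contrary to $(a)$.
\end{proof}

\begin{example}
Let $k \geq 4$ be even. The cone of nonnegative forms contains the nonconvex form $u_1^{k-2} u_2^2$. Hence there is a smooth symmetric $k$-convex function on $\R^2$ whose spectral function on $\mathcal{S}^2$ is not $k$-convex. Similarly, the form $u_1^{k-1} u_2$ shows that $k$-convexity along $\Rn_+$ fails to transfer for every $k \geq 2$.
\end{example}

Finally, we show that the linear growth in Theorem \ref{thm:bound} is unavoidable.

\begin{theorem} \label{thm:constant}
For $k \geq 2$, let $\kappa_k$ be the least constant such that
\[ \sup_{\Sn} \norm{D^k (f \circ \lambda)} \leq \kappa_k \sup_{\Rn} \norm{D^k f} \]
for all $n$ and all symmetric $f \in C^\infty(\Rn)$, where $\Sn$ carries the Frobenius norm. Then
\[ \frac{k-1}{e} < (k+1) \left( \frac{k-1}{k+1} \right)^{k/2} \leq \kappa_k \leq k - 1. \]
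\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:bound}. For the lower bound, let $n = 2m + 1$ and write vectors as $v = (v_0, v_1, v_1', \ldots, v_m, v_m')$. Put $r_j(v) = (v_j - v_j')/\sqrt{2}$ and define
\[ S_0(v) = v_0^k, \qquad S_j(v) = -\re \big( v_0 + i r_j(v) \big)^k \quad (1 \leq j \leq m), \qquad S_{m+1} = 0. \]
These forms have norm at most $1$, and they are invariant under interchanging the two entries of any pair. For $\delta > 0$, let $\bfh$ be block diagonal, with the block $(1)$ followed by $m$ copies of $\frac{\delta}{\sqrt{2}} \left( \begin{smallmatrix} 0 & 1 \\ 1 & 0 \end{smallmatrix} \right)$. Then $\norm{\bfh}^2 = 1 + m\delta^2$.

Say that a nonincreasing vector $u$ has \emph{type $j$} if $u_l = u_l'$ for $1 \leq l \leq j$ and there are no other equalities among its entries. For such $u$, diagonalizing the blocks shows that the pair $(\Diag(u), \bfh)$ has an associated vector $d = d^{(j)}$ with
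\[ d^{(j)}_0 = 1, \qquad r_l(d^{(j)}) = \delta \quad (l \leq j), \qquad r_l(d^{(j)}) = 0 \quad (l > j). \]

Fix $\varepsilon > 0$. For $j = m, m-1, \ldots, 0$, we construct a vector $u^{(j)}$ of type $j$ and a smooth symmetric function $f_j$ such that $\norm{D^k f_j} \leq 1 + \varepsilon$ everywhere, $D^k f_j = S_j$ near $u^{(j)}$, and
\begin{equation} \label{eq:induction}
D^k (f_j \circ \lambda)(\Diag u^{(j)})[\bfh] \geq \sum_{l=j}^m (S_l - S_{l+1})(d^{(l)}) - (m - j)\varepsilon.
\end{equation}
For $j = m$, take any vector of type $m$ and let $f_m$ be given by Lemma \ref{lem:cutoff} for the form $S_m$.

Suppose that $u^{(j+1)}$ and $f_{j+1}$ have been constructed. Let $\Omega$ be an open neighborhood of $u^{(j+1)}$ on which $D^k f_{j+1} = S_{j+1}$. Separate the entries of the $(j+1)$th pair slightly, to get a vector $u^{(j)} \in \Omega$ of type $j$. By Lemma \ref{lem:derivative}, we can do so while changing $D^k (f_{j+1} \circ \lambda)(\Diag u)[\bfh]$ by less than $\varepsilon$.

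Apply Lemma \ref{lem:cutoff} at $\Diag u^{(j)}$ to the form $S_j - S_{j+1}$, with a parameter at most $\varepsilon$ and so small that the ball about $u^{(j)}$ lies in $\Omega$. Put $f_j = f_{j+1} + \phi$. On this ball, $D^k f_j$ is within $\varepsilon$ of a convex combination of $S_j$ and $S_{j+1}$, so its norm is at most $1 + \varepsilon$. The same bound holds on the permuted balls by symmetry, and $D^k f_j = D^k f_{j+1}$ elsewhere. The other two properties follow from Lemma \ref{lem:cutoff}$(iii)$.

For $j = 0$, the sum in \eqref{eq:induction} equals
\[ S_0(d^{(0)}) + \sum_{l=1}^m \big( S_l(d^{(l)}) - S_l(d^{(l-1)}) \big) = 1 + m \big( 1 - \re (1 + i\delta)^k \big). \]
Letting $\varepsilon \to 0$, we obtain
\[ \kappa_k (1 + m\delta^2)^{k/2} \geq 1 + m \big( 1 - \re (1 + i\delta)^k \big) = 1 + \binom{k}{2} m\delta^2 + O(m\delta^4). \]
Choose $\delta$ with $m\delta^2 = 2/(k-1)$ and let $m \to \infty$. This gives
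\[ \kappa_k \geq (k+1) \left( \frac{k-1}{k+1} \right)^{k/2} = (k-1) \left( 1 + \frac{2}{k-1} \right)^{-(k-2)/2} > \frac{k-1}{e}. \qedhere \]
\end{proof}

\section{Concluding remarks}

We have shown that one algebraic property of an eigenvalue map, the transfer of polynomials, yields a positive integral formula. That formula controls the signs and sizes of all derivatives of spectral functions. At order $k$, the relevant hypothesis is convexity of the Taylor forms, together with their nonnegativity.

\gap
Two questions remain. First, we have not determined $\kappa_k$ exactly for $k \geq 3$. Theorem \ref{thm:constant} gives $\kappa_2 = 1$ and $\sqrt{2} \leq \kappa_3 \leq 2$, so the Lipschitz constant of the gradient is preserved while that of the Hessian need not be. Second, our results concern repeated derivatives in one direction. The example $\tr X^4$ shows that signs of mixed derivatives involve matrix convexity, and we do not know which symmetric functions induce fully $k$-convex spectral functions.

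\end{document}
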